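# Doubly exponential bounds on a single delivery wave in the fuel-free ship-to-shore problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** OR in defence; Ship-to-shore problem; Delivery waves; Pinwheel covering; Worst-case analysis

## Abstract

In the ship-to-shore problem, resources that belong together must be landed in one uninterrupted delivery wave. Existing methods use each connector at most once per wave. We ask how much longer a wave can become when connectors may return. We consider one sea base, one landing area and one resource set, with unit loads, no fuel consumption and no queueing at the sea base. For arbitrary unloading and travel times, we prove that $m$ connectors that can make $2^{2^{m+1}}$ deliveries in one wave can continue for ever. For $m\ge 35$, we construct fleets with unequal unloading times that can make $2^{2^{m-5\log_2 m-10}}$ deliveries but cannot continue for ever. The longest finite wave therefore has $2^{2^{(1+o(1))m}}$ deliveries. The same rate holds for the shortest repeating schedule in the worst case. For equal unloading times, we give a lower bound of $2^{m^2/16}$.

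## 1. Introduction

When a coastal area cannot be reached over land, personnel and supplies can be brought ashore by landing craft and helicopters, known as *connectors*. Some resources are useful only in combination, so they should not arrive far apart. Wagenvoort et al. (2025a) model this in the ship-to-shore problem by means of *resource sets*. Once the delivery of a set has begun, each further delivery must follow the previous one within a given tolerance. Together these deliveries form a *wave*.

Whether a fleet can deliver a resource set at all then becomes a question in its own right. Wagenvoort et al. (2025a) answer it by requiring that the set can be carried with at most one trip per connector. They use this rule to screen instances and in their pricing problem, and justify it by long travel times. In general, however, a connector may return for another load while the others keep the wave going. Some fleets can do this indefinitely, whereas others must eventually leave a gap. We study how many deliveries a fleet of the second kind can make.

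Let $W(m)$ denote the largest such number for at most $m$ connectors, in the fuel-free, single-wave setting of Section 2. The single-trip rule allows $m$ deliveries. Our main result is that, for $m\ge35$,

$$m-5\log_2 m-10\;\le\;\log_2\log_2 W(m)\;<\;m+1 .$$

The upper bound holds for all real unloading and travel times. The lower bound uses unloading times that differ by a factor $O(m)$, and some very long round trips. It shows that a cap on the trips per connector must be doubly exponential in $m$ if it is to be valid for every fleet that cannot continue for ever. We obtain the same growth rate for repeating schedules. For equal unloading times, we prove a weaker, but still superexponential, lower bound.

Section 2 defines the problem and Section 3 discusses earlier work. Section 4 proves the main result, Section 5 treats equal unloading times, and Section 6 concludes.

## 2. Problem definition

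We consider one sea base with a loading spot for every connector, and one landing area with a single unloading spot. There is one resource type, which forms one resource set, and each trip carries one unit. Fuel consumption is zero and connectors may wait.

Let $\mathcal C$ be the set of connectors, called the *fleet*. Connector $c$ has unloading time $t'_c>0$ and *round-trip time* $p_c$, which includes loading, unloading and travel in both directions. If $c$ starts unloading at time $t$, the next delivery must start by time $t+t'_c+\epsilon$, where $\epsilon\ge0$ is the tolerance. We call $\ell_c=t'_c+\epsilon$ the *block length* of $c$. All values $p_c\ge \ell_c>0$ can occur, already for $\epsilon=0$.

The *capacity* of a fleet is the supremum of the number of deliveries in a wave. Thus, a demand can be met exactly when it does not exceed the capacity. We define $W(m)$ as the supremum of the finite capacities of fleets with at most $m$ connectors.

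### 2.1. Waves as words

We write a wave as a word over $\mathcal C$ that lists the connectors in order of delivery. A *factor* is a contiguous subword. A word $u$ has $|u|$ letters, and its *duration* $\ell(u)$ is the sum of their block lengths. A word is *feasible* if

$$\ell_c+\ell(v)\ge p_c\quad\text{for every factor } cvc \text{ with } c\in\mathcal C. \tag{1}$$

It suffices to check (1) for consecutive occurrences of $c$.

**Lemma 1.** *A word is the delivery order of a wave if and only if it is feasible.*

**Proof.** In a wave, the two outer deliveries of $cvc$ start at least $p_c$ and at most $\ell_c+\ell(v)$ apart, which gives (1). Conversely, take a feasible word and wait until all connectors are loaded and at the shore. Start the next delivery exactly $\ell_c$ after the start of each delivery by $c$. The unloading periods do not overlap, and by (1) every connector is back in time. ■

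From now on, the *start* of a letter is the duration of the prefix before it. A *cycle* is a non-empty word $z$ such that $z^n$ is feasible for all $n$. The next observation shows when the single-trip rule is exact.

**Proposition 1.** *A fleet of $m$ connectors has capacity $m$ if and only if $p_c>\sum_{d\in\mathcal C}\ell_d$ for all $c\in\mathcal C$.*

**Proof.** Every word with distinct letters is feasible. A feasible word with more than $m$ letters has a factor $cvc$ in which the letters of $cv$ are distinct, so $p_c\le\sum_d\ell_d$. If this inequality holds for some $c$, then $c$, followed by all other connectors and by $c$ again, is feasible. ■

**Example 1.** The helicopters in the artificial instances of Wagenvoort et al. (2025a) need 5 minutes to load and 5 to unload, and fly 15 nautical miles at 125 knots. Ignoring fuel and taking $\epsilon=0$, we get $\ell_c=5$ and $p_c=24.4$. Four helicopters have capacity 4, while five can take turns for ever.

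## 3. Literature review

We first discuss the ship-to-shore problem and then related problems in recurrent scheduling.

### 3.1. The ship-to-shore problem

Wagenvoort et al. (2025a) introduce resource sets and develop a branch-and-price algorithm and a greedy heuristic. They also prove strong NP-hardness, using instances without resource sets. Wagenvoort et al. (2025b) use simulation to study how schedules respond to delays. To our knowledge, the length of waves with returning connectors has not been bounded in this literature.

### 3.2. Related problems

If all block lengths are 1, sustaining a wave for ever is the *point patrolling* or *pinwheel covering* problem. Kawamura and Soejima (2020) show that the round-trip times $2,3,5,\dots,2^{m-1}+1$ cannot cover $2^m$ consecutive periods. This fleet has capacity $2^m-1$. Kawamura and Kobayashi (2025) and Mishra (2026) determine the value of $\sum_c 1/p_c$ that guarantees a cycle. If each connector had to recur at exactly equal intervals, the threshold would be singly exponential: $m$ residue classes that cover $1,\dots,2^m$ cover all integers (Crittenden & Vanden Eynden, 1970).

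Kanellopoulos (2026) considers a finite version with a fixed number of visits per agent. A recent preprint (*Finite horizons in pinwheel covering*, 2027) asks how long an unschedulable instance can last with unit block lengths. We could consult only part of it, and therefore claim no priority for the unit-length bound in Section 5. Our main result concerns arbitrary block lengths.

In the packing version of pinwheel scheduling, the gaps between visits are bounded from above. For unit-length tasks, Gąsieniec et al. (2022) count states to obtain a doubly exponential bound on the deadlines that need to be considered. They conjecture the bound $2^{m-1}$, which fails for six tasks (see Dutu, 2026). Feinberg and Curry (2005) study packing with task durations.

With real block lengths, the states are real vectors and cannot be counted in the same way. Our upper bound instead borrows the decomposition of a word into a prefix and a suffix that Green and Rees (1952) use to count free idempotent semigroups. Our lower bound uses the sequence of Sylvester (1880). In Section 5 we remove connectors layer by layer, a device that also appears in Kawamura and Kobayashi (2025) and Fotakis et al. (2026).

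## 4. Bounds on the capacity

Section 4.1 shows that a sufficiently long wave implies a cycle. Section 4.2 constructs fleets that come close to this threshold.

### 4.1. Upper bound

The *content* of a word is the set of its letters. For $c$ in the content of $u$, let $\alpha_c(u)$ be the duration of the prefix before the first $c$. Similarly, let $\beta_c(u)$ be the duration of the suffix after the last $c$.

Write $u\prec v$ if $\ell(u)<\ell(v)$, or if the durations are equal and $u$ precedes $v$ lexicographically. This is a total order. Of two distinct words with equal duration, neither is a prefix of the other. Hence, $u\prec v$ implies $xuy\prec xvy$.

For feasible words $u$ and $v$ with the same content, we say that $v$ *improves* $u$ if

$$u\prec v,\qquad \alpha(v)\ge\alpha(u),\qquad \beta(v)\ge\beta(u),$$

where the inequalities are componentwise. Improvement is a strict partial order. A feasible word is *efficient* if no word improves it.

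**Lemma 2.** *If $xuy$ is feasible and $v$ improves $u$, then $xvy$ is feasible and improves $xuy$. In particular, every factor of an efficient word is efficient.*

**Proof.** Consider two consecutive occurrences of a letter $c$ in $xvy$. If both lie in the same one of $x$, $v$ and $y$, then (1) holds. Otherwise, compare them with the corresponding pair in $xuy$:

- If they lie in $x$ and $v$, their distance has not decreased, as $\alpha_c(v)\ge\alpha_c(u)$.
- If they lie in $v$ and $y$, the same follows from $\beta_c(v)\ge\beta_c(u)$.
- If they lie in $x$ and $y$, the same follows from $\ell(v)\ge\ell(u)$.

Thus, $xvy$ is feasible. Depending on whether the first $c$ lies in $x$, $u$ or $y$, the replacement increases $\alpha_c$ by $0$, by $\alpha_c(v)-\alpha_c(u)$ or by $\ell(v)-\ell(u)$. The argument for $\beta_c$ is symmetric. Finally, $xuy\prec xvy$. ■

**Lemma 3.** *At most $e_k=4^{2^k}/(k+2)^2$ efficient words have a given content of size $k$.*

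**Proof.** For $k=0$ there is only the empty word, and $e_0=1$. Let $u$ be efficient, with a given content of size $k\ge1$. Let $x$ be its longest prefix and $y$ its longest suffix with exactly $k-1$ distinct letters. Both are efficient by Lemma 2. By induction, there are at most $ke_{k-1}$ possibilities for each.

The word $x$ determines $\alpha(u)$, because the missing letter first starts at $\ell(x)$. Likewise, $y$ determines $\beta(u)$. If two distinct feasible words have the same content, $\alpha$ and $\beta$, then one improves the other. Hence, $(x,y)$ determines $u$. The number of possibilities is at most

$$(ke_{k-1})^2=\frac{k^2\,4^{2^k}}{(k+1)^4}\le e_k,$$

since $k(k+2)\le(k+1)^2$. ■

We now apply the pigeonhole principle to efficient pieces of a long wave.

**Theorem 1.** *Let $L_m=2^{2^{m+1}-2}$. If a fleet of $m$ connectors has a feasible word with $L_m$ letters, then it has a cycle with at most $L_m$ letters.*

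**Proof.** We use induction on $m$. The case $m=0$ is vacuous. Let $K=2^{2^m}$, so that $L_m=KL_{m-1}$. If some $m-1$ connectors have a feasible word with $L_{m-1}$ letters, we are done by induction. We may therefore assume that every feasible word with $L_{m-1}$ letters contains all $m$ connectors.

Take a feasible word with $L_m$ letters, and repeatedly cut off the shortest suffix that contains all connectors. Each piece has at most $L_{m-1}$ letters, so we obtain a factor $v_1\cdots v_K$ consisting of $K$ pieces. Each piece has the form $dy$, where $d$ is a letter and $y$ has content $\mathcal C\setminus\{d\}$.

Only finitely many feasible words have this content. We can thus improve each $y$ until it is efficient. By Lemma 2, the whole word remains feasible. By our assumption, each piece still has at most $L_{m-1}$ letters.

By Lemma 3, the number of different pieces is now at most $me_{m-1}=mK/(m+1)^2<K$. Hence, $v_i=v_j$ for some $i<j$. Let $z=v_{i+1}\cdots v_j$. The last piece of $z$ contains every connector. Any two consecutive occurrences of a letter in $z^n$ therefore lie in a copy of $z$ or of $v_jz=v_iz$, and both words are feasible. So $z$ is a cycle, and $|z|\le KL_{m-1}=L_m$. ■

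### 4.2. Lower bound

We build a core fleet that falls short by one time unit in every lap, but can save a surplus for later laps. Connectors that come only rarely then make up almost all of the shortfall. The difficulty is that saving requires slack in the round-trip times, and this slack must not allow more frequent deliveries.

Let $s_1=2$ and $s_{j+1}=s_j(s_j-1)+1$ be Sylvester's sequence. Fix $k\ge1$ and put $\sigma=s_{k+1}-1$. Induction on $k$ gives

$$\sigma=\prod_{j=1}^k s_j\ \ge\ 2^{2^{k-1}},\qquad \sum_{j=1}^k\frac1{s_j}=1-\frac1\sigma. \tag{2}$$

Let $\omega_1,\dots,\omega_r$ be positive integers with sum $R\ge k$, such that every integer in $[0,R]$ is the sum of a subset of them. Put $P=428R$. Table 1 defines a fleet of $4+5r+k$ connectors. We call $A$, $D$, $E$ and $F$ *large*.

**Table 1.** The fleet used in the lower bound.

| Connector | Indices | Block length | Round-trip time |
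|---|---|---|---|
| $A$ | | $90R$ | $P/2$ |
| $D$ | | $122R-1$ | $P$ |
| $E,\ F$ | | $60R$ | $P$ |
| $B_{0i}$ | $1\le i\le r$ | $\omega_i$ | $150R$ |
| $B_{hi}$ | $1\le h\le4,\ 1\le i\le r$ | $\omega_i$ | $330R$ |
| $X_j$ | $1\le j\le k$ | $1$ | $(s_j-1)P+330R$ |

**Lemma 4.** *The fleet in Table 1 has capacity at least $\sigma$.*

**Proof.** We concatenate laps $n=1,\dots,\sigma-1$. Let $Y_n$ list the connectors $X_j$ with $n\equiv1\pmod{s_j}$, and define the surplus

$$x_n=\sum_{j=1}^k\lceil n/s_j\rceil-n .$$

By (2), we have $-1<-n/\sigma\le x_n<k$. So $x_n$ is an integer in $[0,R]$. Moreover,

$$x_{n+1}=x_n+|Y_{n+1}|-1. \tag{3}$$

Choose $J_n\subseteq\{1,\dots,r\}$ with $\sum_{i\in J_n}\omega_i=x_n$. For a large connector $G$, let $[G]_h$ be the word that lists the $B_{hi}$ with $i\notin J_n$, then $G$, and then the $B_{hi}$ with $i\in J_n$. The parts before and after $G$ have durations $R-x_n$ and $x_n$. Lap $n$ is

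$$Y_n\ [D]_0\ [A]_1\ [E]_2\ B_{01}\cdots B_{0r}\ [F]_3\ [A]_4 .$$

We verify (1) for each type of connector.

*Large connectors.* The distances between the successive starts of $D,A,E,F,A$ and the $D$ of the next lap are

$$123R-1,\qquad 91R,\qquad 62R,\qquad 61R,\qquad 91R+1 .$$

The last distance is $90R+x_n+|Y_{n+1}|+R-x_{n+1}$, evaluated using (3). Hence, $D$, $E$ and $F$ recur after exactly $428R$, and $A$ recurs after exactly $214R$.

*Connectors $B_{0i}$.* Between two consecutive occurrences lie either $A$ and $E$, or $F$ and $A$. Each pair has duration $150R$.

*Connectors $B_{hi}$ with $h\ge1$.* The five large letters of a lap have total duration $422R-1$. Two consecutive occurrences of $B_{hi}$ are separated by the four large letters to which it is not attached. These have duration at least $332R-1\ge330R$.

*Connectors $X_j$.* Between two consecutive occurrences lie $s_j$ copies of $D$, the first and last of which start $(s_j-1)P$ apart. The large letters of the last of these laps add $422R-1\ge330R$.

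The word is therefore feasible, and it has at least $5(\sigma-1)\ge\sigma$ letters. ■

The connectors $B_{hi}$ and $X_j$ have spare time in this schedule. The next proof shows that they can turn it into extra deliveries only by delaying $A$ or $D$, which costs more than it gains.

**Lemma 5.** *The fleet in Table 1 has finite capacity.*

**Proof.** Take a feasible word of duration $T$ in which connector $c$ occurs $n_c$ times. Let $G$ be a large connector. Call a moment in $[0,T)$ *idle for $G$* if it lies in no interval $[\tau,\tau+p_G)$ with $\tau$ a start of $G$. Let $I_G$ be the total idle time. These intervals are disjoint and lie in $[0,T+p_G)$, so

$$n_G\le\frac{T-I_G}{p_G}+1. \tag{4}$$

Let $c\ne G$, and suppose that $p_c+\ell_G-sp_G\ge g$ for some integer $s\ge1$ and some $g>0$. We claim that

$$n_c\le \frac{T}{sp_G}+\frac{I_G}{g}+2. \tag{5}$$

Consider consecutive starts $t<t'$ of $c$. At most $n_G/s$ such pairs have $s$ or more copies of $G$ between them. For any other pair, consider the interval $[t-\ell_G+p_G,\,t')$. It is contained in $[t,t')$ and has length at least $p_c+\ell_G-p_G$.

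Copies of $G$ before $t$ start no later than $t-\ell_G$, so they cover none of this interval. Copies between $t$ and $t'$ cover at most $(s-1)p_G$ of it. Hence, $[t,t')$ contains idle time at least $g$, and there are at most $I_G/g$ such pairs. It follows that $n_c-1\le n_G/s+I_G/g$. Together with (4), this proves (5).

We apply (5) as follows:

- to $B_{0i}$, with $G=A$, $s=1$ and $g=26R$;
- to $B_{hi}$ for $h\ge1$, with $G=D$, $s=1$ and $g=23R$;
- to $X_j$, with $G=D$, $s=s_j$ and $g=23R$.

In the last two cases, $p_c+\ell_D-sP=24R-1\ge23R$, and the connectors concerned have total block length $4R+k\le5R$. Substituting (4) and (5) into $T=\sum_c\ell_cn_c$ gives

$$T\le\frac TP\Big(180R+(122R-1)+120R+2R+4R+\sum_{j=1}^k\frac1{s_j}\Big)-\Big(\frac{90}{214}-\frac1{26}\Big)I_A-\Big(\frac{121}{428}-\frac5{23}\Big)I_D+2\sum_c\ell_c .$$

By (2), the first bracket equals $P-1/\sigma$. The other two brackets are positive. Therefore, $T\le2\sigma P\sum_c\ell_c$. Every block length is at least 1, so this also bounds the number of letters. ■

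It remains to choose the weights $\omega_i$.

**Theorem 2.**

*(a) For every $m\ge35$, there is a fleet of $m$ connectors, with integer block lengths at most $244m$, whose capacity is finite and at least $2^{2^{m-5\log_2m-10}}$.*

*(b) One connector can be added to this fleet so that it has a cycle, but no cycle with fewer than $2^{2^{m-5\log_2m-10}}$ letters.*

*(c) For every $k\ge1$, there is a fleet of $6k+4$ connectors, with only four different block lengths, whose capacity is finite and at least $2^{2^{k-1}}$.*

**Proof.** For (a), take $r=\lceil\log_2m\rceil$, $\omega_i=2^{i-1}$ and $k=m-4-5r$. Then $1\le k\le R<2m$ and $k-1\ge m-5\log_2m-10$. For (c), take $r=k$ and $\omega_i=1$. Both statements follow from (2) and Lemmas 4 and 5.

For (b), add a connector $X$ with block length 1 and round-trip time $(\sigma-1)P+330R$. Include it in $Y_n$ when $n\equiv1\pmod\sigma$, and add $\lceil n/\sigma\rceil$ to $x_n$. By (2), the new $x_n$ lies in $[0,k]$ for all $n\ge1$, and both $x_n$ and $Y_n$ have period $\sigma$. The checks in Lemma 4 apply unchanged, so laps $1,\dots,\sigma$ form a cycle.

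By Lemma 5, every cycle contains $X$. Its duration therefore exceeds $(\sigma-1)P$. All block lengths are below $P$, so it has at least $\sigma$ letters. ■

Theorems 1 and 2 together determine the growth rate.

**Corollary 1.** *For $m\ge35$, we have $m-5\log_2m-10\le\log_2\log_2W(m)<m+1$. Every fleet with infinite capacity has a cycle. Among such fleets with $m$ connectors, the largest number of letters in a shortest cycle is $2^{2^{(1+o(1))m}}$.*

## 5. Equal unloading times

In the time–space network of Wagenvoort et al. (2025a), every delivery takes one period. We therefore now take $\ell_c=1$ for all $c$. Theorem 1 still applies, but Theorem 2 does not.

Let $H$ consist of connectors $a,b,f,f'$ with round-trip times $3,5,6,6$. We call all other letters *guests*. The next lemma shows that $H$ needs one guest per six periods, with only one period of leeway in total.

**Lemma 6.** *If the letters of $H$ satisfy (1) in a word, then every factor with $6t+1$ letters contains at least $t$ guests.*

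**Proof.** Six consecutive positions contain $a$ at most twice, and $f$ and $f'$ at most once each. Hence, five consecutive positions without a guest contain $a$ exactly twice and $b$ exactly once. Six consecutive positions without a guest begin and end with $b$.

Take a counterexample on positions $0,\dots,6t$ with $t$ minimal. If $t=1$, then $b$ occupies positions 0 and 1, which is impossible. So $t\ge2$. For $0<i<t$, minimality gives at least $i$ guests in positions $0,\dots,6i$ and at least $t-i$ in positions $6i,\dots,6t$. There are at most $t-1$ guests, so position $6i$ holds one. This accounts for all guests.

For $0\le i<t$, the segment $6i+1,\dots,6i+5$ thus contains one $b$, say at position $6i+o_i$. The first six and the last six positions contain no guest, so $o_0=5$ and $o_{t-1}=1$. Also, $o_{i+1}\ge o_i-1$ by (1). Hence, there are $i<j$ with $o_i=4$ and $o_j=2$.

The offsets of $a$ in a segment are $\{1,4\}$, $\{1,5\}$ or $\{2,5\}$. In segment $i$, they must include 5. This forces $\{2,5\}$ in all later segments, contradicting $o_j=2$. ■

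Stacking $k$ scaled copies of $H$ leaves each remaining delivery a choice of $2^k$ positions.

**Theorem 3.** *For every $m\ge5$, there is a fleet of $m$ connectors, with unit block lengths and integer round-trip times, whose capacity is finite and at least $2^{m^2/16}$.*

**Proof.** Let $k$ be an integer nearest to $m/8$, and put $q=m-4k$ and $M=2^k+1$. Then $k,q\ge1$ and $kq=m^2/16-4(k-m/8)^2\ge m^2/16-1$.

For $0\le i<k$, let $H_i$ be a copy of $H$ with round-trip times multiplied by $6^i$. The fleet consists of these copies and of connectors $Z_j$, for $0\le j<q$, with round-trip times $6^kM^j+1$.

*The capacity is finite.* Let $u_0$ be feasible, and obtain $u_{i+1}$ from $u_i$ by deleting the letters of $H_i$. A *gap* is the distance between consecutive occurrences of a letter. We claim that, in $u_i$:

1. every gap of a connector $c\in H_h$ with $h\ge i$ is at least $p_c/6^i$;
2. any $2^i$ consecutive gaps of $Z_j$ sum to more than $2^i6^{k-i}M^j$.

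Both statements hold for $i=0$. Suppose that they hold for some $i<k$. By statement 1, Lemma 6 applies to $H_i$ in $u_i$. Two letters at distance $t$ in $u_{i+1}$ have only $t-1$ guests between them in $u_i$, so their distance in $u_i$ is at most $6t+1$.

For integer $J$, a distance of at least $6J$ thus becomes at least $J$, which gives statement 1 for $i+1$. A distance of at least $6J+2$ becomes more than $J$. This gives statement 2 for $i+1$, since $2^{i+1}$ consecutive gaps of $Z_j$ in $u_i$ sum to at least $2^{i+1}6^{k-i}M^j+2$.

Next, a factor of $u_k$ that uses only $Z_0,\dots,Z_{j-1}$ has fewer than $M^j$ letters. This is clear for $j=0$. If it holds for $j$, then in a factor that uses only $Z_0,\dots,Z_j$, every gap of $Z_j$ is at most $M^j$. By statement 2, $Z_j$ occurs at most $2^k$ times in that factor. The factor therefore has fewer than $(2^k+1)M^j=M^{j+1}$ letters.

Hence, $|u_k|<M^q$. Lemma 6 gives $|u_i|\le6(|u_{i+1}|+1)$, so $|u_0|$ is bounded.

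*The capacity is large.* Let $O_k$ consist of the $2^k$ numbers whose $k$ digits in base 6 are all 0 or 1. Take any number of consecutive groups of $6^k$ positions. In each group, reserve one position with an arbitrary offset in $O_k$. We claim that $H_0,\dots,H_{k-1}$ can fill all other positions.

This is trivial for $k=0$. For $k\ge1$, write each offset as $6o'+d$ with $d\in\{0,1\}$, and take a filling for the offsets $o'\in O_{k-1}$. Rename each $H_i$ as $H_{i+1}$ and mark the reserved positions by $*$. Replace each $*$ with $d=1$ by $(b,*,a,f,f',a)$, and every other symbol $y$ by $(y,b,a,f,f',a)$. The old gaps are multiplied by 6 and the new letters satisfy (1), which proves the claim.

Now take groups $n=1,\dots,M^q-1$. Write $n=M^jn'$ with $n'$ not divisible by $M$. Place $Z_j$ in group $n$, at the $(n'\bmod M)$-th smallest offset of $O_k$. The next $Z_j$ comes either $M^j$ groups later at a larger offset, or $2M^j$ groups later. In both cases, the gap is at least $6^kM^j+1$. Filling the other positions gives a feasible word with

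$$6^k(M^q-1)\ge 6\cdot2^{kq}\ge2^{m^2/16}$$

letters. ■

**Example 2.** For $m=7$, the round-trip times are $3,5,6,6,7,19,55$. The capacity is finite and at least 156, whereas $2^7-1=127$.

If loading and each journey must take at least one period, then $p_c\ge4$ is required. This can be arranged by multiplying all round-trip times by 4 and adding three connectors with $p_c=4$. Among any four consecutive letters, at least one is then an original connector. Deleting the new letters thus gives a feasible word of the original fleet, so the capacity remains finite. Inserting the three new letters after each original letter shows that the capacity does not decrease.

## 6. Conclusion

We have determined, up to an $O(\log m)$ term in the top exponent, how long a single fuel-free wave can last if the fleet cannot sustain it for ever. The single-trip rule is exact when every round trip exceeds the total block length of the fleet. Outside this range, the capacity can be finite and yet as large as $2^{2^{m-O(\log m)}}$. Our examples are worst cases with extremely long round trips, and are not meant to represent operational fleets.

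Two questions remain open. For equal unloading times, our bounds leave a gap between $2^{m^2/16}$ and $2^{2^{m+1}}$. For general unloading times, we do not know whether the logarithmic loss in Corollary 1 is necessary. In our construction, it comes from the connectors that store the surplus.
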